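\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{Sharp noise conditions for the almost sure convergence\\ of the stochastic Ravine method}
\author{Claude}
\date{Autonomous unpublished manuscript}

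\begin{document}
\maketitle

\begin{abstract}
We study how much gradient noise the Ravine and Nesterov accelerated methods can bear and still converge almost surely, in the sense that the objective gap and the kinetic energy both tend to zero. The main result concerns any smooth convex function on $\R^d$ that has a minimizer, nondegenerate Gaussian errors, and parameter and variance sequences subject to monotonicity and regularity conditions. It gives an explicit criterion: convergence has probability one when it holds, and probability zero when it fails. The criterion depends on the function only through the boundedness of its set of minimizers. For Nesterov's coefficients, a constant step-size and errors of size $\sigma_k$, it reads $\sigma_k^2\log k\to0$ if this set is bounded, and $k\sigma_k^2\log\log k\to0$ if it is not. The sufficient conditions extend to separable Hilbert spaces, composite objectives and sub-Gaussian martingale errors, with coercivity in place of boundedness. For a smooth coercive convex function and a constant step-size, we also prove a distribution-free statement. For arbitrary extrapolation coefficients in $[0,1]$ and unbiased errors of bounded conditional variance, almost surely, the method converges if and only if the errors tend to zero.
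\end{abstract}

\noindent\textbf{Keywords.} Ravine method; Nesterov accelerated gradient method; general extrapolation coefficients; stochastic errors; Hessian driven damping; almost sure convergence; zero--one law.

\noindent\textbf{Mathematics Subject Classification.} 60F15, 62L20, 65K05, 90C15, 90C25.

\section{Introduction}
Let $\cH$ be a real separable Hilbert space. We consider the problem
\[
(\mathcal P)\qquad \min\{F(x):=f(x)+g(x):\ x\in\cH\}
\]
under the standing assumptions
\begin{equation}\tag{H}\label{H}
\begin{cases}
f:\cH\to\R\text{ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz continuous;}\\
g\text{ is proper, convex and lower semicontinuous, and } S:=\argmin F\neq\emptyset;\\
(s_k)_{k\ge0}\text{ is a deterministic nonincreasing sequence in }]0,1/L].
\end{cases}
\end{equation}
The stochastic Ravine accelerated gradient method reads
\begin{equation}\tag{SRAG}\label{SRAG}
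\begin{cases}
w_k=\prox_{s_kg}\big(y_k-s_k(\nabla f(y_k)+e_k)\big),\\
y_{k+1}=w_k+\gamma_k(w_k-w_{k-1}).
\end{cases}
\end{equation}
The main case is $g=0$, where the proximal map is the identity. Three sequences govern the algorithm:
\begin{enumerate}[a)]
\item the step-sizes $s_k$, which may be constant or may vanish;
\item the extrapolation coefficients $\gamma_k\in[0,1]$, which decide how long a past error is remembered;
\item the random errors $e_k$, whose size is denoted by $\sigma_k$.
\end{enumerate}
We ask for which of these sequences the method converges almost surely. Throughout, \emph{the method converges} means that the energy
\[
W_{k+1}:=F(w_k)-\min F+\frac1{2s_k}\norm{w_k-w_{k-1}}^2
\]
tends to zero. When $g=0$, this implies $f(y_k)\to\min f$.

\subsection{Historical aspects}
The Ravine method goes back to Gelfand and Tsetlin \cite{GT}. Attouch and Fadili \cite{AF} clarified its relation with Nesterov's method \cite{Nes}: the points $w_k$ are Nesterov's iterates, or those of FISTA \cite{BT} when $g\ne0$. The high resolution differential equation of these methods \cite{SDJS,AF} contains two kinds of friction. The viscous damping is set by the extrapolation coefficients. The Hessian driven damping, studied in continuous time in \cite{AABR}, comes from evaluating the gradient at the extrapolated point. General coefficients were analysed by Attouch and Cabot \cite{AC} through a sequence $(t_k)$ such that $\gamma_{k-1}=(t_k-1)/t_{k+1}$.

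\subsection{Inertial stochastic gradient algorithms}
Accelerated methods are known to be sensitive to errors \cite{DGN,SLB}. Our starting point is the work of Attouch, Fadili and Kungurtsev \cite{AFK}, where $g=0$ and $\sigma_k^2$ is the conditional variance of an unbiased error. Under conditions on $(t_k)$, they obtain the rate $\mathcal O(1/(s_kt_k^2))$ for Nesterov's iterates when $\sum s_k^2t_k^2\sigma_k^2<+\infty$. Their results on the Ravine iterates and on weak convergence assume $\sum s_kt_k\sigma_k<+\infty$. They conclude that there is a trade-off, since a larger $t_k$ gives a better rate and calls for smaller errors.

Weighted summability is also the hypothesis of more recent almost sure results, by Salzo \cite{Sal} for the iterates of stochastic FISTA, and by Choudhary, Fadili and Kungurtsev \cite{CFK} for a scheme with explicit Hessian damping. Momentum methods with vanishing steps are treated in \cite{GPS,BBHS,Seb}. Persistent noise on quadratic or strongly convex functions is studied in \cite{FB,AR}. We know of no earlier condition that is both necessary and sufficient for the almost sure convergence of \eqref{SRAG} on general convex functions.

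\subsection{Contributions}
The main result is Theorem~\ref{thm:main}. Let $\cH=\R^d$ and $g=0$, and let the errors be independent, centered, nondegenerate Gaussian vectors. Set
\[
a_k=\begin{cases}1/t_{k+1}+Ls_k&\text{if $S$ is bounded,}\\ 1/t_{k+1}&\text{if $S$ is unbounded.}\end{cases}
\]
Under monotonicity and regularity conditions on the sequences, the method converges with probability one if
\begin{equation}\tag{$\mathcal C_a$}\label{C}
\frac{s_k\sigma_k^2}{a_k}\,\log\Big(\sum_{j=1}^ka_j\Big)\longrightarrow0,
\end{equation}
and with probability zero otherwise. This holds for each function separately. If the minimizer is unique, the same criterion decides whether the iterates converge to it. The theorem rests on three results of wider scope.
\begin{enumerate}[(i)]
\item For every problem $(\mathcal P)$, regular parameters and sub-Gaussian martingale errors, \eqref{C} with $a_k=1/t_{k+1}$ is sufficient (Theorem~\ref{thm:visc}).
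\item If $F$ is coercive and $\sum s_k=+\infty$, one may take $a_k=s_k$ instead, under a compatibility condition between steps and coefficients. For a constant step, all coefficients in $[0,1]$ are allowed, even adaptive ones. It is then enough that unbiased errors of bounded conditional variance tend to zero, and this is necessary if $g=0$ (Theorem~\ref{thm:hess}).
\item For smooth functions on $\R^d$ and Gaussian errors, a change of measure gives the matching obstruction (Proposition~\ref{prop:nec}).
\end{enumerate}
Thus, as far as convergence is concerned, there is no trade-off between inertia and noise on coercive problems with a constant step. When $S$ is unbounded there is one, and \eqref{C} measures it. Our conclusion is weaker than the accelerated rates of \cite{AFK}, and it holds under much larger noise.

\subsection{A model result}
Let $f$ be a convex function on $\R^d$ with an $L$-Lipschitz gradient and $S\ne\emptyset$. For $s\in\,]0,1/L]$ and $\alpha>1$, consider
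\[
\begin{cases}
w_k=y_k-s(\nabla f(y_k)+\sigma_k\xi_k),\\
y_{k+1}=w_k+\big(1-\frac{\alpha}{k+1}\big)_+(w_k-w_{k-1}),
\end{cases}
\]
where the $\xi_k$ are independent standard Gaussian vectors. Suppose that $(\sigma_k)$ and $(k\sigma_k^2)$ are positive and monotone. By Corollary~\ref{cor:1}, the event $\{f(w_k)\to\min f,\ w_k-w_{k-1}\to0\}$ has probability zero or one. It has probability one if and only if
\[
\sigma_k^2\log k\to0\quad(S\text{ bounded}),\qquad\qquad k\sigma_k^2\log\log k\to0\quad(S\text{ unbounded}).
\]
For $\sigma_k=k^{-p}$, these conditions are $p>0$ and $p>1/2$. The two summability assumptions of \cite{AFK} are $p>3/2$ and $p>2$.

\subsection{Contents}
Section~\ref{sec:setting} fixes the setting and proves an energy inequality. Section~\ref{sec:dyn} interprets the criterion. Sufficient conditions are proved in Section~\ref{sec:suff}, and necessary conditions in Section~\ref{sec:nec}. Section~\ref{sec:cases} treats the usual choices of coefficients. The probabilistic tools are collected in the appendix.

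\section{The Nesterov form of the method and its energy}\label{sec:setting}
\subsection{Setting}
Put $x_{k+1}=w_k$, $\alpha_{k+1}=\gamma_k$ and $v_k=x_k-x_{k-1}$. For $k\ge1$, \eqref{SRAG} becomes
\begin{equation}\label{nag}
y_k=x_k+\alpha_kv_k,\qquad x_{k+1}=\prox_{s_kg}\big(y_k-s_k(\nabla f(y_k)+e_k)\big).
\end{equation}
Let $(\cF_k)_{k\ge1}$ be a filtration, and write $\E_k=\E[\,\cdot\mid\cF_k]$. The points $x_0\in\cH$ and $x_1\in\dom g$ are $\cF_1$-measurable, $\alpha_k\in[0,1]$ is $\cF_k$-measurable, and $e_k$ is $\cF_{k+1}$-measurable. Since $x_0$ and $x_1$ are arbitrary, the conditions below need only hold from some index on. We write $a_k\asymp b_k$ when $a_k/b_k$ stays between two positive constants.

In all proofs we translate and rescale the problem so that
\[
0\in S,\qquad\min F=0,\qquad L=1.
\]
Then $s_k\le1$ and $W_k=F(x_k)+K_k$, where $K_k:=\norm{v_k}^2/(2s_{k-1})$.

We use two noise models, with deterministic $\sigma_k>0$. The sub-Gaussian model is
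\begin{equation}\tag{N}\label{N}
\E_ke_k=0,\qquad \E_k\exp(\norm{e_k}^2/\sigma_k^2)\le\exp(1).
\end{equation}
The Gaussian model, with a fixed positive definite matrix $\Sigma$, is
\begin{equation}\tag{G}\label{G}
\cH=\R^d,\quad g=0,\quad e_k=\sigma_k\xi_k,\quad \xi_k\sim\mathcal N(0,\Sigma)\text{ independent of }\cF_k.
\end{equation}
It implies \eqref{N} with $\sigma_k$ multiplied by a constant.

\subsection{Conditions on the parameters}
We call the parameters \emph{regular} if there are a deterministic sequence $t_k\ge1$ and a constant $M\ge0$ such that
\begin{equation}\tag{K}\label{K}
\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad 0\le t_{k+1}-t_k\le M,\qquad s_{k-1}t_k^2\le s_kt_{k+1}^2 .
\end{equation}
The last inequality is automatic for a constant step. Under \eqref{K} we write
\[
h_k=1/t_{k+1},\qquad A_k=s_kt_{k+1}^2 .
\]
Then $\sum h_k=+\infty$, and
\begin{equation}\label{Kcons}
1-\alpha_k\le(1+M)h_k,\qquad h_k\le(1+M)h_{k+1},\qquad \alpha_k^2\,\frac{s_{k-1}}{s_k}\le\Big(1-\frac1{t_k}\Big)^2\le1-h_k.
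\end{equation}
Some results only need a constant $M_0\ge1$ such that
\begin{equation}\tag{D}\label{D}
(1-\alpha_k)^2\le M_0\Big(\frac{s_k}{s_{k-1}}-\alpha_k^2\Big).
\end{equation}
For a constant step, \eqref{D} holds with $M_0=1$ for all $\alpha_k\in[0,1]$. Condition \eqref{K} gives $s_k/s_{k-1}-\alpha_k^2\ge(2t_k-1)h_k^2\ge h_k^2$, so it implies \eqref{D} with $M_0=(1+M)^2$. Minimizing over $\alpha_k$ shows that \eqref{D} implies
\begin{equation}\label{ratio}
s_{k-1}\le(1+M_0)s_k .
\end{equation}

\subsection{The energy inequality}
The next lemma is the forward--backward descent inequality with two gradient terms retained. Refinements of this kind appear in \cite{AFK,TV}. Set
\[
q_k=\frac{y_k-x_{k+1}}{s_k}+\nabla f(x_{k+1})-\nabla f(y_k),\qquad r_k=\nabla f(y_k)-\nabla f(x_k).
\]
The optimality condition of the proximal step gives $q_k-e_k\in\partial F(x_{k+1})$.

\begin{lemma}\label{lem:desc}
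For every $x\in\dom g$,
\begin{multline}\label{desc}
F(x_{k+1})+\frac{\norm{x_{k+1}-x}^2}{2s_k}+\frac{s_k}2\norm{q_k}^2+\frac{s_k}2\norm{\nabla f(y_k)-\nabla f(x)}^2\\
\le F(x)+\frac{\norm{y_k-x}^2}{2s_k}-\ip{e_k}{x_{k+1}-x}.
\end{multline}
\end{lemma}
\begin{proof}
Drop the index $k$ and write $x^+=x_{k+1}$. Since $f$ and $g$ are convex and $\nabla f$ is $1/s$-Lipschitz,
\begin{align*}
f(x^+)&\le f(y)+\ip{\nabla f(x^+)}{x^+-y}-\tfrac s2\norm{\nabla f(x^+)-\nabla f(y)}^2,\\
f(y)&\le f(x)+\ip{\nabla f(y)}{y-x}-\tfrac s2\norm{\nabla f(y)-\nabla f(x)}^2,\\
g(x^+)&\le g(x)+\ip{(y-x^+)/s-\nabla f(y)-e}{x^+-x}.
\end{align*}
Add these inequalities and use $2\ip{y-x^+}{x^+-x}=\norm{y-x}^2-\norm{x^+-x}^2-\norm{y-x^+}^2$. The three quadratic terms that involve only $x^+$ and $y$ sum to $-\frac s2\norm q^2$.
\end{proof}

Let $\bar x_{k+1}$ be the point produced by \eqref{nag} when $e_k$ is replaced by $0$. It is $\cF_k$-measurable, and $\norm{x_{k+1}-\bar x_{k+1}}\le s_k\norm{e_k}$. Assume \eqref{D} and put
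\[
c_k=x_k-\bar x_{k+1},\qquad
d_k=\Big(\frac{s_k}{s_{k-1}}-\alpha_k^2\Big)\frac{\norm{v_k}^2}{2s_k}+\frac{s_k}2\big(\norm{q_k}^2+\norm{r_k}^2\big)\ge0 .
\]
Taking $x=x_k$ in \eqref{desc}, with and without the error, gives
\begin{equation}\label{energy}
W_{k+1}\le W_k-d_k+\ip{c_k}{e_k}+s_k\norm{e_k}^2,\qquad \norm{c_k}^2\le2s_kW_k .
\end{equation}
If $g=0$, then $\norm{\nabla f}^2\le2f$ and $f(x+u)\le2f(x)+\norm u^2$. Since $s_ke_k=\alpha_kv_k-v_{k+1}-s_k\nabla f(y_k)$, we obtain in this case
\begin{equation}\label{smooth}
\max\{f(y_k),f(x_{k-1})\}\le2W_k,\qquad \sqrt{s_k}\,\norm{e_k}\le4\sqrt{W_k}+2\sqrt{W_{k+1}}.
\end{equation}

\section{The criterion from a dynamic perspective}\label{sec:dyn}
For a positive sequence $(a_k)$ with $\sum a_k=+\infty$, define
\begin{equation}\label{TL}
T_k=\frac{s_k\sigma_k^2}{a_k},\qquad\Lambda_k=\sum_{j=1}^ka_j .
\end{equation}
Condition \eqref{C} is $T_k\log\Lambda_k\to0$. It is unchanged if $a_k$ is replaced by $a_k'\asymp a_k$.

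The following interpretation is heuristic and is not used in the proofs. For $f(x)=\mu x^2/2$, one iteration multiplies areas in the $(x,v)$ plane by $\alpha_k(1-\mu s_k)$. The relative loss is about $a_k=(1-\alpha_k)+\mu s_k$, the sum of the viscous and the Hessian driven damping. The noise brings an energy of order $s_k\sigma_k^2$ per step. The two effects balance at the energy $T_k$, which acts as a temperature. By time $k$ the system has gone through about $\Lambda_k$ relaxation periods, and in each of them it reaches the level $\varepsilon$ with a probability of order $\exp(-c\varepsilon/T_k)$. This suggests \eqref{C}. The logarithm is of the same nature as in simulated annealing \cite{Haj} and in stochastic approximation with sub-Gaussian noise \cite{Ben}.

A convex function may have no curvature near its minimizers. We shall see that, for this question, every coercive convex function still behaves as if $\mu>0$, and that no convex function with a minimizer behaves worse than $f\equiv0$.

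\section{Convergence properties of the stochastic Ravine method}\label{sec:suff}
\subsection{General convex functions: the viscous damping}

\begin{theorem}\label{thm:visc}
Assume \eqref{H}, \eqref{K} and \eqref{N}. If
\[
s_kt_{k+1}\sigma_k^2\,\log\Big(\sum_{j=1}^k\frac1{t_{j+1}}\Big)\to0,
\]
then $W_k\to0$ almost surely.
\end{theorem}

\begin{remark}
The iterates may be unbounded under these assumptions. For this reason the Lyapunov function below is anchored at a moving average of past iterates. This device is due to Zamani and Glineur \cite{ZG} for the subgradient method, and was used for stochastic gradients in \cite{LZ}. Here it is coupled with the kinetic energy, and enough dissipation is kept to absorb the martingale term. As a result only one logarithm is lost.
\end{remark}

\begin{proof}
We use \eqref{TL} with $a_k=h_k$. Put $z_k=x_k+(t_k-1)v_k$, so that $\norm{z_k-x_k}^2\le2A_{k-1}K_k$.

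\emph{Step 1: an inequality with a free anchor.} Let $u\in\dom g$ be $\cF_k$-measurable, and let $x=(1-h_k)x_k+h_ku$. Then $y_k-x=h_k(z_k-u)$ and $x_{k+1}-x=h_k(z_{k+1}-u)$. Apply \eqref{desc} at $x$ and at $x_k$, and add. By convexity of $F$ and \eqref{Kcons},
\begin{multline}\label{anchor}
2F(x_{k+1})+K_{k+1}+\frac{\norm{z_{k+1}-u}^2}{2A_k}\le(2-h_k)F(x_k)+h_kF(u)\\
+(1-h_k)K_k+\frac{\norm{z_k-u}^2}{2A_k}+\ip{b_k}{e_k}+2s_k\norm{e_k}^2,
\end{multline}
where $b_k=x_k+x-2\bar x_{k+1}$ is $\cF_k$-measurable. Since $b_k=2(x_{k+1}-\bar x_{k+1})-v_{k+1}-h_k(z_{k+1}-u)$,
\begin{equation}\label{bk}
\frac{\norm{b_k}^2}{s_k}\le6\Big(K_{k+1}+\frac{\norm{z_{k+1}-u}^2}{2A_k}\Big)+12s_k\norm{e_k}^2 .
\end{equation}
Take first $u=0$ and $V_k=2F(x_k)+K_k+\norm{z_k}^2/(2A_{k-1})$. As $\E_k\norm{e_k}^2\le\sigma_k^2$, we get $\E_kV_{k+1}\le V_k+2h_kT_k$. The sequence $(T_k)$ is bounded and $\sum h_k/(1+\Lambda_k)^2<+\infty$. Lemma~\ref{lem:RS}, applied to $V_k/(1+\Lambda_{k-1})^2$, gives
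\begin{equation}\label{crude}
V_k=\mathcal O(\Lambda_k^2)\quad\text{almost surely.}
\end{equation}

\emph{Step 2: the moving anchor.} Fix a large integer $i$. Let $\{j,\dots,n\}$ be the set of indices $k$ such that $i^{1/3}\le\Lambda_k\le i+1$. For $j-1\le k\le n$ put
\[
p_k=\frac4{17+i-\Lambda_k}\le\frac14 .
\]
For $j\le k\le n$ we have $p_k-p_{k-1}=\frac14p_kp_{k-1}h_k$. Define
\[
\beta_k=1-\frac{1-2p_{k-1}}{1-2p_k+p_kh_k}=p_kh_k\,\frac{1-p_{k-1}/2}{1-2p_k+p_kh_k}.
\]
The denominator lies in $[\frac12,1-p_k]$, so $p_kh_k\le\beta_k\le2p_kh_k$. Set
\[
u_{j-1}=0,\qquad u_k=(1-\beta_k)u_{k-1}+\beta_kx_k,
\]
and, for $j\le k\le n+1$,
\[
Q_k=\frac{\norm{z_k-u_{k-1}}^2}{2A_{k-1}},\qquad
\cL_k=p_{k-1}\big(2F(x_k)+K_k+Q_k\big)+(1-2p_{k-1})F(u_{k-1}).
\]
Multiply \eqref{anchor}, with $u=u_k$, by $p_k$, and add $(1-2p_k)F(u_k)$ to both sides. The left side becomes $\cL_{k+1}$. On the right side, convexity and the choice of $\beta_k$ give
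\[
p_k(2-h_k)F(x_k)+(1-2p_k+p_kh_k)F(u_k)\le2p_{k-1}F(x_k)+(1-2p_{k-1})F(u_{k-1}).
\]
Convexity of the squared norm and $A_{k-1}\le A_k$ give
\[
(1-h_k)K_k+\frac{\norm{z_k-u_k}^2}{2A_k}\le(1-h_k+\beta_k)K_k+(1-\beta_k)Q_k\le(1-p_kh_k)(K_k+Q_k).
\]
Finally $p_k(1-p_kh_k)\le p_{k-1}-\frac34p_k^2h_k$. Hence
\begin{equation}\label{lyap}
\cL_{k+1}\le\cL_k-\tfrac34p_k^2h_k(K_k+Q_k)+p_k\ip{b_k}{e_k}+2p_ks_k\norm{e_k}^2 .
\end{equation}

\emph{Step 3: absorbing the martingale.} Let $\delta=1/(8(1+M))$. By \eqref{bk},
\[
\delta p_k^2h_k\frac{\norm{b_k}^2}{s_k}\le6\delta p_k^2h_k(K_{k+1}+Q_{k+1})+p_ks_k\norm{e_k}^2 .
\]
The first term on the right is at most $\frac12\cL_{k+1}$. For $k<n$ it is also at most $\frac34p_{k+1}^2h_{k+1}(K_{k+1}+Q_{k+1})$, by \eqref{Kcons}. Sum \eqref{lyap} from $j$ to $l\le n$, using the second bound for $k<l$ and the first for $k=l$. This gives
\begin{equation}\label{sum}
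\tfrac12\cL_{l+1}\le\cL_j+Y_l+3\sum_{k=j}^np_kh_kT_k,
\end{equation}
where
\[
Y_l=\sum_{k=j}^l\Big(p_k\ip{b_k}{e_k}-\delta p_k^2h_k\frac{\norm{b_k}^2}{s_k}+3p_ks_k\big(\norm{e_k}^2-\sigma_k^2\big)\Big).
\]
Let $T_i^*=\max_{j\le k\le n}T_k$ and $\lambda=\delta/(2T_i^*)$. Then $2\lambda\sigma_k^2\le\delta h_k/s_k$ and $3\lambda p_ks_k\sigma_k^2\le\frac12$. Lemma~\ref{lem:ville}, with the vectors $\lambda p_kb_k$ and the numbers $3\lambda p_ks_k$, yields
\[
\PP\Big(\max_{j\le l\le n}Y_l\ge4\delta^{-1}T_i^*\log i\Big)\le i^{-2}.
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur.

\emph{Step 4: conclusion.} Since $h_k\le1$,
\[
\sum_{k=j}^np_kh_k\le\int_0^{i+1}\frac{4\,dx}{16+i-x}=\mathcal O(\log i).
\]
By \eqref{crude}, $\cL_j=p_{j-1}V_j=\mathcal O(i^{-1/3})$ almost surely. If $i\le\Lambda_l\le i+1$, then $p_l\ge\frac4{17}$, so that $W_{l+1}\le\frac{17}4\cL_{l+1}$. Thus \eqref{sum} gives, almost surely,
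\[
\max\{W_{l+1}:\ i\le\Lambda_l\le i+1\}=\mathcal O\big(i^{-1/3}+T_i^*\log i\big).
\]
The right side tends to zero, because $\log i\le3\log\Lambda_k$ for $k\ge j$.
\end{proof}

\subsection{Coercive functions: the Hessian driven damping}
We say that $F$ is coercive if its sublevel sets are bounded. In finite dimension this is equivalent to the boundedness of $S$.

\begin{theorem}\label{thm:hess}
Assume \eqref{H}, and let $F$ be coercive.
\begin{enumerate}[(i)]
\item Assume \eqref{D}, \eqref{N} and $\sum s_k=+\infty$. If $\sigma_k^2\log\big(\sum_{j=1}^ks_j\big)\to0$, then $W_k\to0$ almost surely.
\item Let the step-size be constant, and let the $\cF_k$-measurable coefficients $\alpha_k\in[0,1]$ be arbitrary. Assume that, almost surely,
\[
\sup_k\E_k\norm{e_k}^2<+\infty\qquad\text{and}\qquad\sum_k\norm{\E_ke_k}^2<+\infty .
\]
Then $W_k\to0$ almost surely on the event $\{e_k\to0\}$. If $g=0$, the events $\{W_k\to0\}$ and $\{e_k\to0\}$ coincide up to a null set.
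\end{enumerate}
\end{theorem}

\begin{remark}
Claim (ii) needs a condition on the bias, and $\E_ke_k=\mathcal O(k^{-1/2})$ is not enough. Take $\cH=\mathbb C\simeq\R^2$, $g=0$, $s_k=1$ and $1-\alpha_k=\mathcal O(1/k)$. Let $f$ be the Huber function, with $\nabla f(y)=y/\max(1,|y|)$. Prescribe $x_k=k\exp(2\mathrm i\sqrt k)$ and define $e_k$ by \eqref{nag}. Then $v_k=\mathcal O(\sqrt k)$, and both $\nabla f(y_k)$ and $v_k-v_{k+1}$ equal $\exp(2\mathrm i\sqrt k)+\mathcal O(k^{-1/2})$. Hence $e_k=\mathcal O(k^{-1/2})$, whereas $f(x_k)\to+\infty$.
\end{remark}

When $\alpha_k$ is close to $1$, the dissipation $d_k$ controls the gradient but hardly the velocity. As is classical for damped oscillators \cite{HJ}, we correct the energy by a term of the type $\ip{x_k}{v_k}$. We apply the correction to the \emph{square} of the energy, which gives a pathwise estimate valid at all large energies.

\begin{lemma}\label{lem:drift}
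Assume \eqref{H} and \eqref{D}, and let $F$ be coercive. For every $\eta>0$ there are $\kappa>0$ and $\cF_k$-measurable variables $Z_k$ such that
\begin{gather}
\tfrac9{10}(W_k+\eta)\le Z_k\le\tfrac{11}{10}(W_k+\eta),\label{Z1}\\
Z_k-\kappa s_k+\ip{c_k}{e}+7s_k\norm e^2\ge Z_k/2\qquad\text{for all }e\in\cH,\label{Z2}\\
Z_{k+1}\le\max\big\{11\eta,\ Z_k-\kappa s_k+\ip{c_k}{e_k}+7s_k\norm{e_k}^2\big\}.\label{Z3}
\end{gather}
\end{lemma}
\begin{proof}
If $\{F\le\eta\}$ lies in the ball of radius $R$ about $0$, convexity gives $\norm x\le R(F(x)+\eta)/\eta$ for all $x$. We can therefore fix $G>0$ such that
\[
G^2\le\eta,\qquad\sqrt{1+M_0}\;G\norm x\le F(x)+\eta\quad\text{for all }x.
\]
Put $U_k=W_k+\eta$, $\bar U=U_k+U_{k+1}$, and
\[
B(x)=f(0)-f(x)+\ip{\nabla f(x)}x,\qquad P_k=\ip{x_k}{v_k}-s_{k-1}B(x_k).
\]

\emph{Step 1: size of $P_k$.} Since $-\nabla f(0)\in\partial g(0)$,
\[
F(x)\ge f(x)-f(0)-\ip{\nabla f(0)}x\ge\tfrac12\norm{\nabla f(x)-\nabla f(0)}^2 .
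\]
Thus $0\le B(x)\le\ip{\nabla f(x)-\nabla f(0)}x\le\norm x\sqrt{2F(x)}$. With \eqref{ratio}, this gives
\begin{equation}\label{Psize}
|P_k|\le2\norm{x_k}\sqrt{s_{k-1}W_k}\le2\sqrt{s_k}\,U_k^{3/2}/G .
\end{equation}

\emph{Step 2: increment of $P_k$.} By the definitions of $q_k$ and $r_k$,
\[
v_{k+1}-v_k=s_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)-m_k,\qquad m_k:=(1-\alpha_k)v_k+s_k(q_k+r_k).
\]
Condition \eqref{D} gives $\norm{m_k}^2\le6M_0s_kd_k$. The descent lemma gives
\[
B(x_{k+1})-B(x_k)\le\ip{\nabla f(x_{k+1})-\nabla f(x_k)}{x_k}+\tfrac12\norm{v_{k+1}}^2 .
\]
As $B\ge0$ and $s_k\le s_{k-1}\le1$, it follows that
\[
P_{k+1}-P_k\ge\norm{v_{k+1}}^2+\ip{x_k}{v_{k+1}-v_k}-s_k\big(B(x_{k+1})-B(x_k)\big)\ge s_kK_{k+1}-\ip{x_k}{m_k}.
\]
Moreover $s_kF(x_{k+1})\le s_k\ip{q_k-e_k}{x_{k+1}}\le\norm{x_{k+1}}(\sqrt{2s_kd_k}+s_k\norm{e_k})$. Therefore
\begin{equation}\label{Pinc}
P_{k+1}-P_k\ge s_kW_{k+1}-\frac{\bar U}G\Big(\sqrt{6s_kd_k}+s_k\norm{e_k}\Big).
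\end{equation}

\emph{Step 3: the corrected energy.} Define
\[
\kappa=\frac{G^2}{400},\qquad Z_k=\sqrt{U_k^2-20\kappa P_k}.
\]
By \eqref{Psize}, $20\kappa|P_k|/U_k\le2\sqrt{\kappa s_kU_k}\le U_k/10$. So $Z_k$ is well defined and
\begin{equation}\label{ZU}
|Z_k-U_k|\le2\sqrt{\kappa s_kU_k}\le U_k/10,
\end{equation}
which proves \eqref{Z1}. By \eqref{energy}, $\ip{c_k}e+7s_k\norm e^2\ge-W_k/14$. Since $\kappa s_k\le\eta/400$, \eqref{Z2} follows.

To prove \eqref{Z3}, we may now suppose that $Z_{k+1}>11\eta$ and $Z_{k+1}>Z_k/2$. Then $W_{k+1}\ge\frac9{10}U_{k+1}$ and $U_k\le\frac{22}9U_{k+1}$, so $W_{k+1}\ge\bar U/4$. Write
\[
Z_{k+1}-Z_k=\rho\Delta,\qquad\rho=\frac{\bar U}{Z_k+Z_{k+1}},\qquad\Delta=W_{k+1}-W_k-\frac{20\kappa}{\bar U}(P_{k+1}-P_k).
\]
By \eqref{energy}, \eqref{Pinc} and Young's inequality,
\begin{align*}
\Delta&\le-d_k+\ip{c_k}{e_k}+s_k\norm{e_k}^2-5\kappa s_k+\sqrt{6\kappa s_kd_k}+s_k\sqrt\kappa\norm{e_k}\\
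&\le\ip{c_k}{e_k}+\tfrac32s_k\norm{e_k}^2-3\kappa s_k .
\end{align*}
By \eqref{ZU}, we have $\frac{10}{11}\le\rho\le\frac{10}9$ and $|\rho-1|\le\frac{20}9\sqrt{2\kappa s_k/\bar U}$. Since $\norm{c_k}^2\le2s_k\bar U$,
\[
|\rho-1|\,|\ip{c_k}{e_k}|\le\tfrac{40}9s_k\sqrt\kappa\norm{e_k}\le\kappa s_k+5s_k\norm{e_k}^2 .
\]
Hence $\rho\Delta\le\ip{c_k}{e_k}+(5+\frac53)s_k\norm{e_k}^2-(\frac{30}{11}-1)\kappa s_k$, which implies \eqref{Z3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
Fix $\eta>0$, and take $\kappa$ and $Z_k$ from Lemma~\ref{lem:drift}. Let $\Omega_0$ be the whole probability space in case (i), and the event $\{e_k\to0\}$ in case (ii).

\emph{Step 1: truncation.} We construct $\cF_{k+1}$-measurable vectors $\hat e_k$ with two properties. First, $\E_k\norm{\hat e_k}^2\le\kappa/28$ from some deterministic index on. Second, almost surely on $\Omega_0$,
\begin{equation}\label{trunc}
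\hat e_k=e_k\ \text{ for large }k,\qquad\sum_k\norm{\E_k\hat e_k}^2<+\infty .
\end{equation}
In case (i), take $\hat e_k=e_k$, since $\sigma_k\to0$. In case (ii), take $\hat e_k=e_k\one_{\{\norm{e_k}^2\le\kappa/28\}}$, and let $\pi_k=\PP(\norm{e_k}^2>\kappa/28\mid\cF_k)$. By Lemma~\ref{lem:levy}(i), $\sum\pi_k<+\infty$ almost surely on $\Omega_0$. Then \eqref{trunc} follows from
\[
\norm{\E_k\hat e_k}\le\norm{\E_ke_k}+\big(\pi_k\,\E_k\norm{e_k}^2\big)^{1/2}.
\]

\emph{Step 2: $Z_k\le11\eta$ infinitely often.} Fix a large $j$. For $k\ge j$, let $I_k$ be the indicator of the event
\[
\{Z_l>11\eta\text{ for }j\le l\le k,\ \text{ and }\ \hat e_l=e_l\text{ for }j\le l<k\}\in\cF_k .
\]
Use \eqref{Z3} if $I_{k+1}=1$, and \eqref{Z2} otherwise. This gives
\[
I_{k+1}Z_{k+1}\le I_k\big(Z_k-\kappa s_k+\ip{c_k}{\hat e_k}+7s_k\norm{\hat e_k}^2\big).
\]
Since $\norm{c_k}^2\le3s_kZ_k$, we have $\ip{c_k}{\E_k\hat e_k}\le\kappa s_k/4+3Z_k\norm{\E_k\hat e_k}^2/\kappa$. Hence
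\[
\E_k[I_{k+1}Z_{k+1}]\le\big(1+3\norm{\E_k\hat e_k}^2/\kappa\big)I_kZ_k-\tfrac12\kappa s_kI_k .
\]
By Lemma~\ref{lem:RS}, $\sum s_kI_k<+\infty$ almost surely on $\Omega_0$. As $(I_k)$ is nonincreasing and $\sum s_k=+\infty$, it vanishes eventually. This holds for every large $j$. By \eqref{trunc}, $Z_k\le11\eta$ infinitely often, almost surely on $\Omega_0$.

\emph{Step 3: finitely many upcrossings.} Put
\[
\tilde c_k=c_k\one_{\{Z_k\le12\eta\}},\qquad N_k=\ip{\tilde c_k}{e_k}+7s_k\norm{e_k}^2 .
\]
Since $Z_k\le12\eta$ implies $W_k\le13\eta$, we have $\norm{\tilde c_k}^2\le26\eta s_k$. Suppose that $Z_k>12\eta$ infinitely often. By Step 2, there are arbitrarily large $j<n$ with $Z_j\le11\eta$, $Z_n>12\eta$, and $11\eta<Z_k\le12\eta$ for $j<k<n$. Then \eqref{Z3} gives
\begin{equation}\label{up}
\sum_{k=j}^{n-1}N_k>\eta+\kappa\sum_{k=j}^{n-1}s_k .
\end{equation}
In case (ii), $N_k\to0$ on $\Omega_0$ and the step is constant. So \eqref{up} is impossible for large $j$.

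In case (i), consider the blocks $J_i=\{k:\ i<s_1+\dots+s_k\le i+1\}$, and let $\bar\sigma_i=\max_{k\in J_i}\sigma_k$. Then $\sum_{k\in J_i}s_k\le2$ and $\bar\sigma_i^2\log i\to0$. Apply Lemma~\ref{lem:ville} on $J_i$ with $x=2\log i$, first with $b_k=\pm\tilde c_k\sqrt{\log i}/\bar\sigma_i$ and $\mu_k=0$, then with $b_k=0$ and $\mu_k=s_k/(2\bar\sigma_i^2)$. Outside an event of probability at most $3i^{-2}$,
\[
\max_{l\in J_i}\Big|\sum_{k\in J_i,\,k\le l}\ip{\tilde c_k}{e_k}\Big|\le(104\eta+2)\,\bar\sigma_i\sqrt{\log i},\qquad
\sum_{k\in J_i}s_k\norm{e_k}^2\le(2+4\log i)\,\bar\sigma_i^2 .
\]
So, almost surely, the sums of $N_k$ over subintervals of $J_i$ tend to zero uniformly as $i\to+\infty$. The interval $[j,n-1]$ meets at most $2+\sum_{k=j}^{n-1}s_k$ blocks. Again \eqref{up} is impossible for large $j$.

We conclude that $\limsup W_k\le13\eta$ almost surely on $\Omega_0$. Let $\eta\to0$ along a sequence. The converse in (ii) follows from \eqref{smooth}.
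\end{proof}

\section{Necessary conditions and the zero--one law}\label{sec:nec}

\begin{theorem}\label{thm:main}
Assume \eqref{H}, \eqref{K} and \eqref{G}. Define $T_k$ and $\Lambda_k$ by \eqref{TL}, with
\[
a_k=\frac1{t_{k+1}}+Ls_k\ \text{ if $S$ is bounded},\qquad a_k=\frac1{t_{k+1}}\ \text{ if $S$ is unbounded}.
\]
Suppose that $T_k\asymp T_k'$ for some monotone sequence $(T_k')$. If $S$ is bounded, suppose also that $(s_kt_{k+1})$ is either bounded or bounded away from zero.
\begin{enumerate}[(i)]
\item If $T_k\log\Lambda_k\to0$, then almost surely $W_k\to0$ and $f(y_k)\to\min f$.
\item Otherwise, almost surely, $W_k\not\to0$ and neither $(x_k)$ nor $(y_k)$ converges to a minimizer.
\end{enumerate}
In particular, if $S=\{x^\star\}$, then $\PP(y_k\to x^\star)=1$ when $T_k\log\Lambda_k\to0$, and $\PP(y_k\to x^\star)=0$ otherwise.
\end{theorem}

\begin{remark}
In case (ii) the values may still converge, as they do for $f\equiv0$. This is why the velocity is part of our notion of convergence. If the minimizer is unique, the values do not converge to $\min f$ in case (ii). Proposition~\ref{prop:hinge} gives an example with unbounded $S$ in which the values fail to converge at the threshold.
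\end{remark}

\subsection{The cost of reversing the friction}
We bound the probability of an excursion from below by a change of measure, as in large deviation theory \cite{FW}. The new drift turns the friction into a negative friction. Its entropy cost is then controlled by the energy that it supplies.

\begin{proposition}\label{prop:nec}
Assume \eqref{H}, \eqref{D} and \eqref{G}, with deterministic $\alpha_k$. Let $\ell\in[0,L]$ be a Lipschitz constant of $\nabla f$. Let $(a_k)$ be positive and nonincreasing, with $\sum a_k=+\infty$ and $1-\alpha_k+\ell s_k=\mathcal O(a_k)$. With the notation \eqref{TL}, put $\underline T_n=\min_{k\le n}T_k$. If
\[
\limsup_{n\to+\infty}\ \underline T_n\log\Lambda_n>0,
\]
then $\PP(W_k\to0)=0$.
\end{proposition}
\begin{proof}
After multiplying $(a_k)$ by a constant, we may suppose that $1-\alpha_k+\ell s_k\le a_k$. Choose $\theta>0$ such that $\underline T_n\log\Lambda_n\ge\theta$ for all $n$ in an infinite set $\mathcal N$. Put $\nu_k=s_k\sigma_k^2=a_kT_k$. If $\nu_k\not\to0$, then almost surely $\sqrt{s_k}\,e_k\not\to0$ by independence, and we conclude by \eqref{smooth}. So let $\nu_k\to0$. Note that
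\begin{equation}\label{count}
\sum_{k\le n}\nu_k\ge\theta\Lambda_n/\log\Lambda_n\qquad(n\in\mathcal N).
\end{equation}
The constants $C,C_1,C_2$ below depend only on $a_1$, $M_0$ and $\Sigma$.

\emph{Step 1: an auxiliary chain.} Let $\tilde\PP$ be the law of the chain
\[
v_{k+1}=(1+a_k)v_k-s_k\nabla f(x_k)-s_k\sigma_k\xi_k,\qquad x_{k+1}=x_k+v_{k+1}.
\]
By \eqref{ratio} and the two inequalities that precede \eqref{smooth}, this chain satisfies
\begin{equation}\label{onestep}
W_{k+1}\le C\big(W_k+\nu_k\norm{\xi_k}^2\big).
\end{equation}
Let $\bar v=(1+a_k)v_k-s_k\nabla f(x_k)$. We have
\begin{gather*}
\tilde\E_k[2K_{k+1}]=\frac{(1+a_k)^2\norm{v_k}^2}{s_k}-\ip{\nabla f(x_k)}{\bar v}-(1+a_k)\ip{\nabla f(x_k)}{v_k}+\nu_k\tr\Sigma,\\
\ip{\nabla f(x_k)}{\bar v}\le\tilde\E_kf(x_{k+1})-f(x_k),\qquad
\ip{\nabla f(x_k)}{v_k}\le f(x_k)-f(x_{k-1})+\tfrac\ell2\norm{v_k}^2 .
\end{gather*}
Define $H_k=2K_k+f(x_k)+(1+a_k)f(x_{k-1})$. The bound $f(x_{k-1})\le2W_k$ holds for any two points $x_{k-1},x_k$, so $0\le H_k\le CW_k$. Since $\ell s_k\le a_k$ and $s_k\le s_{k-1}$, the three relations above give
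\begin{equation}\label{gain}
\tilde\E_kH_{k+1}\ge H_k+2a_kK_k+\nu_k\tr\Sigma-(a_k-a_{k+1})f(x_k).
\end{equation}

\emph{Step 2: exit under $\tilde\PP$.} Let $\varepsilon,b>0$, to be chosen below. Starting from a large index, cut the time axis into consecutive windows $[j,l]$ such that
\[
b\varepsilon\le\sum_{k=j}^{l-1}\nu_k\le2b\varepsilon .
\]
If the starting index is large enough, then on every window
\[
\E\max_{j\le k<l}\nu_k\norm{\xi_k}^2\le\Big(2b\varepsilon\,\E\norm{\xi_1}^4\sup_{k\ge j}\nu_k\Big)^{1/2}\le\varepsilon .
\]
Fix a window and a state $(x_j,v_j)$ with $W_j\le\varepsilon$. Start both chains from this state. Put
\[
\mathcal E=\Big\{\max_{j\le k\le l}W_k>\varepsilon\Big\},\qquad\tau=\min\big(l,\ \inf\{k\ge j:\ W_k>\varepsilon\}\big).
\]
By \eqref{onestep}, $\tilde\E H_\tau\le C\varepsilon$. Also $\sum_{k=j}^{\tau-1}(a_k-a_{k+1})f(x_k)\le a_1\varepsilon$. Summing \eqref{gain} up to $\tau$ gives
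\begin{equation}\label{budget}
\tilde\E\sum_{k=j}^{\tau-1}(a_kK_k+\nu_k)\le C_1\varepsilon .
\end{equation}
Choose $b=2C_1$. Outside $\mathcal E$ we have $\tau=l$, so \eqref{budget} gives $\tilde\PP(\mathcal E)\ge\frac12$.

\emph{Step 3: exit under $\PP$.} From a given state, the two transition laws for $v_{k+1}$ are Gaussian with covariance $s_k^2\sigma_k^2\Sigma$. Their means differ by $(1+a_k-\alpha_k)v_k+s_kr_k$, whose norm is at most $2a_k\norm{v_k}$. By \eqref{ratio}, their relative entropy is at most $Ca_kK_k/T_k$.

Let $\mathrm{Ent}$ be the relative entropy of $\tilde\PP$ with respect to $\PP$, for the path stopped at $\tau$. For $n\ge l$, the chain rule and \eqref{budget} give $\mathrm{Ent}\le C_2\varepsilon/\underline T_n$. The event $\mathcal E$ depends only on the stopped path, so the data processing inequality gives
\[
\mathrm{Ent}\ge\tilde\PP(\mathcal E)\log\frac1{\PP(\mathcal E)}-\log2 .
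\]
By the Markov property, the original algorithm therefore satisfies
\[
\PP(\mathcal E\mid\cF_j)\ge\tfrac14\exp(-2C_2\varepsilon/\underline T_n).
\]
This bound holds trivially when $W_j>\varepsilon$.

\emph{Step 4: conclusion.} Choose $\varepsilon=\theta/(4C_2)$. For $n\in\mathcal N$, every window contained in $[1,n]$ has a conditional exit probability of at least $\frac14\Lambda_n^{-1/2}$. By \eqref{count}, there are at least $\theta\Lambda_n/(2b\varepsilon\log\Lambda_n)-\mathcal O(1)$ such windows. So the sum of the conditional exit probabilities over all windows is infinite. By Lemma~\ref{lem:levy}(i), almost surely $W_k>\varepsilon$ infinitely often.
\end{proof}

\subsection{From the energy to the iterates}
The next lemma is immediate for a constant step. It needs a proof when $s_k\to0$.

\begin{lemma}\label{lem:iter}
Assume \eqref{H}, \eqref{K} and \eqref{G}. Almost surely, if $(x_k)$ or $(y_k)$ converges to a minimizer, then $W_k\to0$.
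\end{lemma}
\begin{proof}
We have $x_k=(y_k+\alpha_kx_{k-1})/(1+\alpha_k)$, with $\alpha_k/(1+\alpha_k)\le\frac12$. So if one of the two sequences converges, both do, to the same limit. Let $\Omega_1$ be the event that they converge to a minimizer. On $\Omega_1$ we have $f(x_k)\to0$ and $\nabla f(y_k)\to0$.

Let $c=\sqrt{A_0}/(2(1+M))$ and $n_k=\lceil c/\sqrt{s_{k-1}}\,\rceil$. By \eqref{K}, $n_k-1\le t_k/(2(1+M))$. By \eqref{Kcons}, a product of at most $n_k-1$ coefficients $\alpha_j$ with $j\ge k$ is at least $\frac12$. Unrolling $v_{j+1}=\alpha_jv_j-s_j(\nabla f(y_j)+e_j)$, we get
\[
x_{k-1+n_k}-x_{k-1}=\mu_kv_k+R_k-\sum_{j=k}^{k+n_k-2}\mu_{k,j}s_j\nabla f(y_j),\qquad R_k=-\sum_{j=k}^{k+n_k-2}\mu_{k,j}s_je_j,
\]
with deterministic coefficients $\mu_k\ge n_k/2$ and $0\le\mu_{k,j}\le n_k$. Since $n_k^2s_{k-1}$ is bounded, $\mu_kv_k+R_k\to0$ on $\Omega_1$.

Fix $\varepsilon>0$, and let $\mathcal E_k=\{K_k>\varepsilon,\ \ip{R_k}{v_k}\ge0\}$. On $\mathcal E_k$ we have $\norm{\mu_kv_k+R_k}\ge c\sqrt{\varepsilon/2}$. Hence only finitely many $\mathcal E_k$ occur on $\Omega_1$. The vector $R_k$ is symmetric and independent of $\cF_k$, so $\PP(\mathcal E_k\mid\cF_k)\ge\frac12\one_{\{K_k>\varepsilon\}}$. By Lemma~\ref{lem:levy}(ii), $K_k\le\varepsilon$ for large $k$, almost surely on $\Omega_1$.
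\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $S$ is unbounded, or if $(s_kt_{k+1})$ is bounded, then $a_k\asymp h_k$ and Theorem~\ref{thm:visc} applies. In the remaining case $f$ is coercive and $a_k\asymp s_k$. Then $\sum s_k=+\infty$, and Theorem~\ref{thm:hess}(i) applies. The claim on $f(y_k)$ follows from \eqref{smooth}. If $S=\{x^\star\}$, it gives $y_k\to x^\star$ by compactness of the sublevel sets.

(ii) If $(T_k')$ is nonincreasing, then $\underline T_n\asymp T_n$. If it is nondecreasing, then $\inf_n\underline T_n>0$. In both cases $\limsup\underline T_n\log\Lambda_n>0$. By Lemma~\ref{lem:iter}, it is enough to prove that $W_k\not\to0$ almost surely. If $S$ is bounded, this follows from \eqref{Kcons} and Proposition~\ref{prop:nec} with $\ell=L$.

If $S$ is unbounded, this closed convex subset of $\R^d$ contains a ray $\R_+u$ with $\norm u=1$. For all $y$ and all $\rho>0$,
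\[
0=f(\rho u)\ge f(y)+\ip{\nabla f(y)}{\rho u-y}.
\]
Hence $\ip{\nabla f(y)}u\le0$. By induction $\ip{v_k}u\ge\zeta_k$, where
\[
\zeta_1=\ip{v_1}u,\qquad\zeta_{k+1}=\alpha_k\zeta_k-s_k\ip{e_k}u .
\]
The $\zeta_k$ are the velocities of the method applied to the zero function on $\R$. Proposition~\ref{prop:nec} with $\ell=0$ shows that, almost surely, $\omega_k:=\zeta_k/\sqrt{s_{k-1}}$ does not tend to zero. Now
\[
\omega_{k+1}=\alpha_k\sqrt{s_{k-1}/s_k}\;\omega_k-\sqrt{s_k}\,\ip{e_k}u .
\]
By \eqref{Kcons}, the product of the multipliers tends to zero, from any starting index. So $\limsup\omega_k$ and $\liminf\omega_k$ depend only on the tail of $(\xi_k)$. By Kolmogorov's zero--one law they are constants in $[-\infty,+\infty]$, and by symmetry they are opposite. They are not both zero, so $\limsup\omega_k>0$. Since $\sqrt{2K_k}\ge\omega_k$, almost surely $W_k\not\to0$.
\end{proof}

\section{Application to particular parameter choices}\label{sec:cases}
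We consider the three families of coefficients treated in \cite[Section~5]{AFK}. In the corollaries we assume \eqref{H} and \eqref{G}. A \emph{criterion} is a condition such that $\PP(W_k\to0)=1$ when it holds and $\PP(W_k\to0)=0$ when it fails.

\subsection{Case 1: $\alpha_k=1-\alpha/k$, $\alpha>1$}
For large $k$ we have $t_{k+1}=k/(\alpha-1)$, so $\sum_{j\le k}h_j\asymp\log k$.

\begin{corollary}\label{cor:1}
\begin{enumerate}[(i)]
\item Let the step be constant, $S$ bounded and $(\sigma_k)$ monotone. The criterion is $\sigma_k^2\log k\to0$.
\item Let the step be constant, $S$ unbounded and $(k\sigma_k^2)$ monotone. The criterion is $k\sigma_k^2\log\log k\to0$.
\item Let $\sigma_k$ be constant, $(ks_k)$ monotone and $(k^2s_k)$ nondecreasing. For every $S$, the criterion is $ks_k\log\log k\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}. We have $a_k\asymp1$ in (i) and $a_k\asymp1/k$ in (ii). In (iii), $a_k\asymp1/k$ unless $S$ is bounded and $ks_k\to+\infty$. In that case $T_k\asymp1$, and both \eqref{C} and the stated condition fail.
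\end{proof}

At the threshold in (ii), the values themselves can fail to converge. The example is Nesterov's method on the squared hinge loss.

\begin{proposition}\label{prop:hinge}
Let $\cH=\R$, $f(x)=\frac12(x_+)^2$, $g=0$, $s_k=1$, $\alpha_k=\frac{k-1}{k+2}$ and $x_0=x_1=0$. Let the $e_k$ be independent centered Gaussian variables with variances $\sigma_k^2\sim c/(k\log\log k)$, where $c>0$. Then almost surely $f(y_k)\not\to0$.
\end{proposition}
\begin{proof}
Here $t_k=(k+1)/2$. The points $z_k=x_k+(t_k-1)v_k$ satisfy
\[
z_k=B_k-R_k,\qquad B_k=-\sum_{j<k}t_{j+1}e_j,\qquad R_k=\sum_{j<k}t_{j+1}(y_j)_+,\qquad x_k=\frac2{k(k+1)}\sum_{j\le k}jz_j .
\]
For $u\in[0,1]$, let $X(u)=\varepsilon(u-\frac14)_+^3(u-\frac34)$ and $\phi(u)=X(u)+\frac u2X'(u)$. Then $\phi\le0$ on $[0,\frac12]$, and $2\int_0^uw\phi(w)\,dw=u^2X(u)$.

In law, $(B_k)$ is a Brownian motion sampled at times $\vartheta_k\sim ck^2/(8\log\log k)$. We have $\vartheta_{n+1}/\vartheta_n\to1$, $\sqrt{2\vartheta_n\log\log\vartheta_n}\sim n\sqrt c/2$, and $\max_{k\le n}|\vartheta_k/\vartheta_n-(k/n)^2|\to0$. For small $\varepsilon>0$, Lemma~\ref{lem:str} applies to $\psi(u)=2\phi(\sqrt u)/\sqrt c$. So almost surely there is a subsequence of integers $n$ along which
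\[
\max_{k\le n}|B_k/n-\phi(k/n)|\to0 .
\]
Also $e_k\to0$ almost surely. Fix such a sample path, work along this subsequence, and suppose that $(y_k)_+\to0$.

We have $x_{k+1}=\min(y_k,0)-e_k\le o(1)$. If $y_k>0$, then
\[
z_{k+1}=t_{k+1}x_{k+1}-(t_{k+1}-1)x_k\ge-o(k),
\]
that is, $R_{k+1}\le B_{k+1}+o(k)$. Since $R$ increases only at such indices and $\phi\le0$ on $[0,\frac12]$, we get $R_{\lfloor n/2\rfloor}=o(n)$.

Let $l$ be the first index in $[\lfloor n/2\rfloor,n]$ with $y_l>0$, or $l=n$ if there is none. Then $R_l=o(n)$. Therefore, uniformly for $\lfloor n/2\rfloor\le k\le l$,
\[
\frac{x_k}n=X(k/n)+o(1),\qquad v_k=\frac{z_k-x_k}{t_k-1}=X'(k/n)+o(1),\qquad\frac{y_k}n=X(k/n)+o(1).
\]
The function $X$ is negative on $[\frac12,\frac34[$ and positive on $]\frac34,1]$. Hence $l/n\to\frac34$ and $v_l\to X'(\frac34)=\varepsilon/8$. Then $x_{l+1}=-e_l\to0$ and $v_{l+1}=\alpha_lv_l-(y_l)_+-e_l\to\varepsilon/8$. Thus $y_{l+1}\to\varepsilon/8>0$, a contradiction.
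\end{proof}

\subsection{Case 2: $\alpha_k=1-\alpha/k^r$, $\alpha>0$, $r\in\,]0,1[$}
Let $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\alpha_j$. Then $t_k=1+\alpha_kt_{k+1}$, and $t_k\sim k^r/\alpha$ by \cite[Proposition~3.4]{AC}. For large $k$, the sequence $(t_k)$ is nondecreasing because $(\alpha_k)$ is. Moreover $t_{k+1}-t_k=(1-\alpha_k)t_{k+1}-1\to0$. So \eqref{K} holds for a constant step, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Let the step be constant. If $S$ is bounded and $(\sigma_k)$ is monotone, the criterion is $\sigma_k^2\log k\to0$. If $S$ is unbounded and $(k^r\sigma_k^2)$ is monotone, it is $k^r\sigma_k^2\log k\to0$.
\end{corollary}

\subsection{Case 3: $\alpha_k$ constant}
For $\alpha_k\equiv\alpha\in[0,1[$ we have $t_k\equiv1/(1-\alpha)$, and $a_k\asymp1$ whether or not $S$ is bounded.

\begin{corollary}
Let the step be constant and $(\sigma_k)$ monotone. For every $S$, the criterion is $\sigma_k^2\log k\to0$.
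\end{corollary}

The value $\alpha=0$ is the gradient method. Under Gaussian noise of monotone size, with a constant step and a bounded solution set, Nesterov's method therefore converges exactly when the gradient method does.

\section{Conclusion, perspectives}
For Gaussian errors on $\R^d$ and regular sequences, one scalar condition decides the almost sure convergence of the stochastic Ravine method on every smooth convex function with a minimizer. The viscous damping always enters this condition. The Hessian driven damping enters it exactly when the solution set is bounded.

Several cases remain open. Condition \eqref{K} excludes a constant coefficient with vanishing steps. Apart from Theorem~\ref{thm:hess}(ii), necessity is proved only for Gaussian errors in finite dimension. Finally, when there are several minimizers, our sufficient conditions do not address the convergence of the iterates to a single point.

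\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:RS}
Let $R_k,\mu_k,\chi_k,\zeta_k$ be finite, nonnegative and $\cF_k$-measurable, with $\E_kR_{k+1}\le(1+\mu_k)R_k+\chi_k-\zeta_k$. Almost surely on the event $\{\sum(\mu_k+\chi_k)<+\infty\}$, the sequence $(R_k)$ has a finite limit and $\sum\zeta_k<+\infty$.
\end{lemma}

\begin{lemma}[L\'evy]\label{lem:levy}
Let $(\mathcal E_k)$ be events in $\sigma(\bigcup_k\cF_k)$.
\begin{enumerate}[(i)]
\item If $\mathcal E_k\in\cF_{k+1}$ for all $k$, then almost surely, infinitely many $\mathcal E_k$ occur if and only if $\sum\PP(\mathcal E_k\mid\cF_k)=+\infty$.
\item Almost surely, if only finitely many $\mathcal E_k$ occur, then $\PP(\mathcal E_k\mid\cF_k)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) is \cite[Theorem~12.15]{Wil}. For (ii), let $\mathcal U_j=\bigcup_{l\ge j}\mathcal E_l$. For $k\ge j$ we have $\PP(\mathcal E_k\mid\cF_k)\le\PP(\mathcal U_j\mid\cF_k)$. By martingale convergence, the right side tends to $\one_{\mathcal U_j}$ almost surely.
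\end{proof}

\begin{lemma}\label{lem:ville}
Assume \eqref{N}. Let $b_k$ be $\cF_k$-measurable vectors, and let $\mu_k\in[0,1/(2\sigma_k^2)]$ be deterministic. For $j\le n$ and $x>0$,
\[
\PP\Big(\max_{j\le l\le n}\sum_{k=j}^l\big[\ip{b_k}{e_k}-2\sigma_k^2\norm{b_k}^2+\mu_k(\norm{e_k}^2-\sigma_k^2)\big]\ge x\Big)\le\exp(-x).
\]
\end{lemma}
\begin{proof}
The argument is standard. By Jensen's inequality, $\E_k\exp(\mu\norm{e_k}^2)\le\exp(\mu\sigma_k^2)$ for $0\le\mu\sigma_k^2\le1$. Next,
\[
\E_k\exp\ip b{e_k}\le\exp(\sigma_k^2\norm b^2).
\]
For $\sigma_k\norm b\le1$, this follows from $\exp(u)\le u+\exp(u^2)$. Otherwise it follows from $2\ip b{e_k}\le\sigma_k^2\norm b^2+\norm{e_k}^2/\sigma_k^2$. By the Cauchy--Schwarz inequality, the exponential of each summand has conditional expectation at most $1$. We conclude by the maximal inequality for nonnegative supermartingales.
\end{proof}

\begin{lemma}[Strassen \cite{Str}]\label{lem:str}
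Let $\mathcal B$ be a standard Brownian motion. Let $\psi$ be absolutely continuous on $[0,1]$, with $\psi(0)=0$ and $\int_0^1\psi'^2\le1$. Almost surely, $\psi$ is a cluster point, for the uniform norm and as $\vartheta\to+\infty$, of the functions $u\mapsto\mathcal B(\vartheta u)/\sqrt{2\vartheta\log\log\vartheta}$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont, \emph{A second-order gradient-like dissipative dynamical system with Hessian-driven damping}, J. Math. Pures Appl. 81 (2002), 747--779.
\bibitem{AR} M. Assran, M. Rabbat, \emph{On the convergence of Nesterov's accelerated gradient method in stochastic settings}, ICML (2020), 410--420.
\bibitem{AC} H. Attouch, A. Cabot, \emph{Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim. 28 (2018), 849--874.
\bibitem{AF} H. Attouch, J. Fadili, \emph{From the Ravine method to the Nesterov method and vice versa: a dynamical system perspective}, SIAM J. Optim. 32 (2022), 2074--2101.
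\bibitem{AFK} H. Attouch, J. Fadili, V. Kungurtsev, \emph{The stochastic Ravine accelerated gradient method with general extrapolation coefficients}, arXiv:2403.04860 (2024).
\bibitem{BBHS} A. Barakat, P. Bianchi, W. Hachem, Sh. Schechtman, \emph{Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance}, Electron. J. Stat. 15 (2021), 3892--3947.
\bibitem{BT} A. Beck, M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. 2 (2009), 183--202.
\bibitem{Ben} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer (1999), 1--68.
\bibitem{CFK} H. Choudhary, J. Fadili, V. Kungurtsev, \emph{Inexact and stochastic gradient optimization algorithms with inertia and Hessian driven damping}, arXiv:2509.19561 (2025).
\bibitem{DGN} O. Devolder, F. Glineur, Y. Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Math. Program. 146 (2014), 37--75.
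\bibitem{FB} N. Flammarion, F. Bach, \emph{From averaging to acceleration, there is only a step-size}, COLT (2015).
\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{GPS} S. Gadat, F. Panloup, S. Saadane, \emph{Stochastic heavy ball}, Electron. J. Stat. 12 (2018), 461--529.
\bibitem{GT} I. M. Gelfand, M. Tsetlin, \emph{The principle of nonlocal search in automatic optimization systems}, Dokl. AN SSSR 137 (1961), 295--298 (in Russian).
\bibitem{Haj} B. Hajek, \emph{Cooling schedules for optimal annealing}, Math. Oper. Res. 13 (1988), 311--329.
\bibitem{HJ} A. Haraux, M. A. Jendoubi, \emph{The Convergence Problem for Dissipative Autonomous Systems}, Springer, 2015.
\bibitem{LZ} Z. Liu, Z. Zhou, \emph{Revisiting the last-iterate convergence of stochastic gradient methods}, ICLR (2024).
\bibitem{Nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl. 27 (1983), 372--376.
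\bibitem{RS} H. Robbins, D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press (1971), 233--257.
\bibitem{Sal} S. Salzo, \emph{The iterates of FISTA converge even under inexact computations and stochastic gradients}, arXiv:2511.12665 (2025).
\bibitem{SLB} M. Schmidt, N. Le Roux, F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, NIPS (2011).
\bibitem{Seb} O. Sebbouh, R. M. Gower, A. Defazio, \emph{Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball}, COLT (2021), 3935--3971.
\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan, W. J. Su, \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program. 195 (2022), 79--148.
\bibitem{Str} V. Strassen, \emph{An invariance principle for the law of the iterated logarithm}, Z. Wahrsch. Verw. Gebiete 3 (1964), 211--226.
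\bibitem{TV} M. Teboulle, Y. Vaisbourd, \emph{An elementary approach to tight worst case complexity analysis of gradient based methods}, Math. Program. 201 (2023), 63--96.
\bibitem{Wil} D. Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.
\bibitem{ZG} M. Zamani, F. Glineur, \emph{Exact convergence rate of the last iterate in subgradient methods}, arXiv:2307.11134 (2023).
\end{thebibliography}
\end{document}
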